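# Hierarchical Distributed Model Predictive Control With Feasible Best Responses: A Square-Root Law for Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-level cooperative distributed model predictive control, $q$ neighborhoods average their best responses, so every plan they exchange is feasible. This paper bounds what any other use of best responses can gain, for strictly convex quadratic costs and products of closed convex constraint sets. Let $\mu$ bound from below the spectrum of the Hessian scaled by its neighborhood blocks. With any fixed weights, the existing method needs order $q/\mu$ outer iterates per digit of accuracy in the worst case.

We consider all methods that see the constraints only through best responses and use only feasible plans. Over problems of unrestricted dimension, their worst-case convergence factor is at least $e^{-\gamma}$, where
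$$\sinh\frac\gamma2=\frac{\mu\sqrt{q-1}}{q\sqrt{1-\mu}}.$$
Weights built from Legendre functions attain this factor asymptotically on unconstrained problems. For $\mu\le1/2$, a double averaging method attains the resulting order $\sqrt q/\mu$ under constraints. For equal, internally well-conditioned neighborhoods and high accuracy, the minimum communication overhead of such methods is determined up to a logarithmic factor.

*Keywords:* Distributed model predictive control, best response, lower bound, communication overhead.

## I. Introduction

### A. Motivation and Background

Farhadi and Khodabandehlou [1] study a Distributed Model Predictive Control (DMPC) method that originates in [2], [3]. Its $n$ sub-systems form $q$ neighborhoods. Each sub-system repeatedly computes a *best response*: it minimizes the common cost over its own constraint set, with the other decision variables held fixed. The results are averaged within neighborhoods at inner iterates, and across neighborhoods at the more expensive outer iterates. Since only convex combinations are formed, the iteration can be stopped at any time with a feasible plan.

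Feasibility, convergence and optimality are proved in [1], without a rate. That paper closes by asking about the effect of the averaging weights and about exchanges with minimum communication overhead. We study these questions for a class of methods that keeps the best responses and the feasibility of [1], and leaves everything else free.

### B. Paper Contributions

Suppose the cost is quadratic, the constraint set is a product of closed convex sets, and the scaled Hessian has spectrum in $[1-a,1+b]$, where $0<a<1$ and $a\le b\le(q-1)a$. Put $\mu=1-a$ and define $\gamma>0$ by
$$\sinh\frac\gamma2=\frac{\mu\sqrt b}{a+b}.\tag{1}$$
If only $\mu$ is known, then $b=(q-1)a$. The results are as follows.

- **Lower bound.** For every $T$ there is a problem on which each feasible best-response method retains at least the fraction $e^{-2\gamma t}$ of its initial cost gap after $t\le T$ outer iterates. The method may know the cost, randomize, and use unlimited memory and inner iterates (Proposition 3.3).
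- **Sharpness.** An explicit method attains the exponent $\gamma$ without constraints. With constraints it comes arbitrarily close to $\gamma$ locally, for almost every linear term of the cost (Proposition 3.4).
- **A global method.** Averaging twice reduces the cost gap with factor $1-\mu/(1+\sqrt b)$ per outer iterate, up to a fixed prefactor, for all constraint sets (Proposition 4.1). Its exponent is within the factor $4(1+b^{-1/2})$ of the lower bound.
- **Overhead.** Under the assumptions of Proposition 5.1, each digit costs order $\sqrt q/\mu$ outer communications and, up to a logarithm, order $\sqrt n/\mu$ communications in total.

For $b=(q-1)a$ and $\mu\to0$, the exponent $\gamma$ exceeds the bound $\mu/q$ for the method of [1] by the factor $2\sqrt{q-1}$.

Earlier rate results usually change the local problem. Necoara and Clipici [4] use projected gradient steps and obtain a linear rate of order $\sigma/n$, where $\sigma$ is a scaled strong convexity constant. Deori, Margellos and Prandini [5] add a proximal term. With direct projections, accelerated gradient methods [6] reach order $\sqrt{q/\mu}$ iterations per digit. These methods are outside our class, and (1) measures the difference. Indeed, $e^{-\gamma}$ is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with the condition number $\kappa=(1+b)/\mu$ multiplied by $(1+a^2/b)/\mu$.

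The closest result on convex combinations is due to Barré, Taylor and d'Aspremont [7], who study the Chebyshev problem with a bound on the coefficients. Their Remark 3.3 observes that nonnegative weights give no acceleration on $[0,a]$. This already explains a dependence on $1/\mu$; see also [8] for such weights applied to contractions. Parallel best responses need not contract, since $b$ can be nearly $q-1$. What is new here is the exact exponent on $[-b,a]$ and the square-root dependence on $q$, in both directions.

Several tools are borrowed. Conformal maps are classical in the analysis of polynomial iterations [9]. The inequality $|f(z)|\le f(|z|)$ is central to the potential theory of polynomials with positive coefficients [10]. Lemma 3.1 is a resisting-oracle argument [11], and recursion (7) has Halpern's form [12]. Method (9) is modeled on the reading of Nesterov's method as averaged responses [13], and its analysis uses inequalities between successive iterates as in [14].

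### C. Notations

A prime denotes transposition, $\mathbf 1$ the all-ones vector, $\otimes$ the Kronecker product and $\|\cdot\|$ the Euclidean norm. We write $|w|_A^2=w'Aw$ for any symmetric $A$, even an indefinite one. The convex set $\mathcal F_t$ consists of the polynomials $f$ of degree at most $t$ with nonnegative coefficients and $f(1)=1$.

### D. Paper Organization

Section II defines the class of methods. Section III proves the lower bound and its sharpness. Section IV analyzes double averaging, Section V treats communication overhead, and Section VI concludes.

## II. Feasible Best-Response Methods with Hierarchical Architecture for Communication

We consider the optimization problem of [1, Section II]:
$$\min\Big\{J(u)=\tfrac12u'Hu-c'u+\text{const}\ :\ u\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n\Big\}.$$
Here $H\succ0$, and each $\mathcal U_i$ is closed, convex and contains zero. Constraints that couple different sub-systems are not considered. Let $u^*$ be the minimizer and $\Delta(u)=J(u)-J(u^*)$.

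The sub-systems form disjoint neighborhoods $\mathcal N_1,\dots,\mathcal N_q$, with $q\ge2$. Let $D$ be the corresponding block diagonal part of $H$. We assume
$$(1-a)D\preceq H\preceq(1+b)D,\qquad 0<a<1,\quad a\le b\le(q-1)a.\tag{2}$$
For $b=(q-1)a$ the upper bound follows from the lower one. Indeed, $H-\mu D\succeq0$ has block diagonal part $aD$, so $H-\mu D\preceq qaD$.

*Definition 2.1: (Best-Response Method)* A query by $\mathcal N_e$ consists of a plan $y$ and a set $\mathcal I\subseteq\mathcal N_e$. The reply minimizes $J$ over $u_i\in\mathcal U_i$, $i\in\mathcal I$, with all other variables fixed at $y$.

A best-response method knows $J$, may be randomized, and learns about the sets $\mathcal U_i$ only through queries. During an outer iterate, each neighborhood works in isolation and makes any finite number of adaptive queries. The iterate ends with an outer communication, in which all information may be shared. The output after $t$ outer iterates is denoted by $u^t$.

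*Definition 2.2: (Feasible Method)* A best-response method is feasible if, for every choice of the sets $\mathcal U_i$, all its queried plans and outputs belong to $\mathcal U$ with probability one.

The method of [1], started at zero, is feasible in this sense. So are its variants with adaptive weights or with convex combinations of all earlier replies.

*Remark 2.3:* Let $\mathcal B(y)$ collect the replies of the $q$ whole neighborhoods to $y$. The substitution $u\mapsto D^{1/2}u$ acts within neighborhoods, so we may take $D=I$ when analyzing averages of such replies. With $G=I-H$ and $\Pi$ the projection onto $\mathcal U$, we then have
$$\mathcal B(y)=\Pi(c+Gy),\qquad \mathcal B(u^*)=u^*,\qquad -bI\preceq G\preceq aI.\tag{3}$$

## III. Lower Bound and Sharpness Results

The lower bound has three steps. Feasibility forces convex combinations. On a suitable problem, convex combinations produce errors described by polynomials in $\mathcal F_t$. Finally, such a polynomial is bounded on the whole disc $|z|\le a$ by its value at $a$, so the rate is governed by the union of that disc and the segment $[-b,-a]$.

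*Lemma 3.1: (Convex Combinations)* Run a feasible method on a problem in which every $\mathcal U_i$ is the whole space. Let $K_i^t$ be the convex hull of zero and all replies for sub-system $i$ in the first $t$ outer iterates. With probability one, $u_i^t\in K_i^t$, and every plan $y$ queried by $\mathcal N_e$ in outer iterate $t+1$ has $y_i\in K_i^t$ for $i\notin\mathcal N_e$.

*Proof:* Suppose one of these vectors lies outside the polytope $K_i^t$. Some closed half-space $Z$ with rational coefficients contains $K_i^t$ and excludes that vector.

Run the method with $\mathcal U_i=Z$ and the same random seed. A minimizer that lies in a smaller constraint set is also the minimizer over that set. Hence the first $t$ outer iterates are unchanged. So is the work of each neighborhood not containing $i$ in iterate $t+1$. The same vector is therefore produced, and it is now infeasible.

For fixed $Z$, $i$ and $t$, this event has probability zero. There are countably many such triples. ∎

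*Lemma 3.2: (Polynomial Inequality)* Let $0<a<1$, $b\ge a$ and $T\ge0$. There are nodes $x_0,\dots,x_T\in[-b,a]$ and weights $\nu_k\ge0$ with sum one such that
$$\sum_k\nu_kf(x_k)^2\ge e^{-2\gamma t}\qquad\text{for all }t\le T,\ f\in\mathcal F_t.$$

*Proof:* Let $K=\{|z|\le a\}\cup[-b,-a]$ and
$$\Phi(z)=1+\frac{2b}{(a+b)^2}\Big(z+\frac{a^2}{z}-2a\Big).\tag{4}$$
The expression in parentheses maps $\{|z|>a\}$ conformally onto the complement of $[-4a,0]$. It maps $[-b,-a]$ onto $[-(a+b)^2/b,-4a]$. Thus $\Phi$ maps the complement of $K$ conformally onto the complement of $[-1,1]$. By (1), $\Phi(1)=\cosh\gamma$.

Define $\Psi$, from the unit disc onto the complement of $K$ in the Riemann sphere, by $\Phi(\Psi(\zeta))=(\zeta+\zeta^{-1})/2$. It has a simple pole at zero and satisfies $\Psi(e^{-\gamma})=1$. Since $\partial K$ is locally connected, $\Psi$ extends continuously to the unit circle, with values in $\partial K$.

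For $f\in\mathcal F_t$, the function $\zeta^tf(\Psi(\zeta))$ is holomorphic in the disc, so its squared modulus is subharmonic. If $m$ is the Poisson probability measure of the point $e^{-\gamma}$, then
$$e^{-2\gamma t}\le\int_{|\zeta|=1}|f(\Psi(\zeta))|^2\,dm(\zeta).$$
Whenever $|\Psi(\zeta)|=a$, replace $\Psi(\zeta)$ by $a$. This cannot decrease the integrand, because $f$ has nonnegative coefficients. We obtain a probability measure $\nu$ on $[-b,a]$, independent of $f$ and $t$, with $\int f^2d\nu\ge e^{-2\gamma t}$.

Gaussian quadrature replaces $\nu$ by a probability measure on at most $T+1$ points of $[-b,a]$, with the same moments up to degree $2T$. ∎

*Proposition 3.3: (Lower Bound)* Fix the neighborhoods, $T\ge0$, and $a,b$ as in (2). There is an unconstrained problem satisfying (2), with at most $T+1$ variables per sub-system, on which every feasible best-response method satisfies, with probability one,
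$$\Delta(u^t)\ge e^{-2\gamma t}\Delta(0)>0,\qquad 0\le t\le T.$$

*Proof:* Choose one representative in each neighborhood. Give all other sub-systems the decoupled cost $\|u_i\|^2/2$. They do not affect the replies for the representatives and only add to the gap, so we omit them.

With the data of Lemma 3.2, put $X=\operatorname{diag}(x_k)$ and $w_k=\sqrt{\nu_k/(1-x_k)}$. For the representatives, take
$$H=I-W\otimes X,\qquad u^*=\mathbf 1\otimes w,\qquad W=\frac{\mathbf 1\mathbf 1'-I}{q-1}.\tag{5}$$
Then $D=I$. The eigenvalues of $H$ are $1-x_k$ and $1+x_k/(q-1)$, and they lie in $[1-a,1+b]$. The rest of the proof uses only that $H\succ0$ and that $W$ is symmetric and nonnegative, with zero diagonal and unit row sums.

Let $C_t=\{w-f(X)w:f\in\mathcal F_t\}$. These sets are convex, increase with $t$, and contain zero. The reply for representative $e$ to a plan $y$ is
$$w-X\sum_{j\ne e}W_{ej}(w-y_j).$$
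It belongs to $C_{t+1}$ whenever $y_j\in C_t$ for all $j\neq e$. Lemma 3.1 and induction give $K_e^t\subseteq C_t$, and hence $u_e^t\in C_t$.

The mean of the vectors $w-u_e^t$ is therefore $f(X)w$ for some $f\in\mathcal F_t$. The subspace $\mathbf 1\otimes\mathbb R^{T+1}$ is invariant under $H$, which acts on it as $I-X$. Discarding the orthogonal component of the error gives
$$\Delta(u^t)\ge\frac q2\,|f(X)w|^2_{I-X}=\frac q2\sum_k\nu_kf(x_k)^2\ge\frac q2e^{-2\gamma t}.$$
Since $\Delta(0)=q/2$, the proof is complete. ∎

We next attain the exponent. Fix $t\ge1$ and let $\chi\in(0,\pi/2]$ satisfy $\cos\chi=(b-a)/(b+a)$. Let $P_t$ be the Legendre polynomial and $P_t^k$ the associated Legendre functions. Set
$$F(z)=\frac12P_t(\cos\chi)^2+\sum_{k=1}^t\frac{(t-k)!}{(t+k)!}\,P_t^k(\cos\chi)^2\Big(\frac za\Big)^k.\tag{6}$$
All coefficients are nonnegative, and the leading one is positive. Let $S_k$ be the sum of the coefficients of $z^k,\dots,z^t$. Starting from $y^0=u^0\in\mathcal U$, compute
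$$y^j=(1-\alpha_j)u^0+\alpha_j\mathcal B(y^{j-1}),\qquad \alpha_j=\frac{S_{t-j+1}}{S_{t-j}}\in(0,1],\qquad j=1,\dots,t.\tag{7}$$
This cycle uses $t$ outer iterates and only feasible plans.

*Proposition 3.4: (Sharpness)* Assume (2) and put $\rho_t=18\sqrt{1+\gamma t}\,e^{-\gamma t}$.

(i) Without constraints, $\Delta(y^t)\le\rho_t^2\,\Delta(u^0)$.

(ii) Fix $H$ and any $\mathcal U$, and let $\rho_t<1$. For Lebesgue almost every $c$, repetition of (7) converges to $u^*$ from all sufficiently close starting points. The asymptotic convergence factor in norm is at most $\rho_t$ per cycle, and $\rho_t^{1/t}\to e^{-\gamma}$.

*Proof:* The addition theorem for Legendre polynomials [15] states that
$$P_t(\cos^2\chi+\sin^2\chi\cos\varphi)=P_t(\cos\chi)^2+2\sum_{k=1}^t\frac{(t-k)!}{(t+k)!}P_t^k(\cos\chi)^2\cos k\varphi.$$
Since $\sin^2\chi=4ab/(a+b)^2$, the argument on the left is $\Phi(ae^{i\varphi})$. This gives the identity of Laurent polynomials
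$$F(z)+F(a^2/z)=P_t(\Phi(z)).$$
Taking $z=a$ gives $F(a)=1/2$, so $|F|\le1/2$ on $[-a,a]$. On $[-b,-a]$ we have $|\Phi|\le1$, hence $|P_t(\Phi)|\le1$ and $|F|\le3/2$. Also $F(1)\ge F(a^2)$, so $F(1)\ge P_t(\cosh\gamma)/2$.

Laplace's integral [15] and convexity of the exponential give
$$P_t(\cosh\gamma)=\frac1\pi\int_0^\pi(\cosh\gamma+\sinh\gamma\cos\varphi)^t\,d\varphi\ge\frac1\pi\int_0^\pi e^{\gamma t\cos\varphi}d\varphi\ge\frac{e^{\gamma t}}{6\sqrt{1+\gamma t}}.$$
The last step restricts the integral to $\varphi\le(1+\gamma t)^{-1/2}$ and uses $\cos\varphi\ge1-\varphi^2/2$ and $\pi\sqrt e<6$. Thus $f=F/F(1)$ satisfies
$$\max_{[-b,a]}|f|\le\rho_t.\tag{8}$$

Use the coordinates of Remark 2.3. Without constraints, $\mathcal B(y)-u^*=G(y-u^*)$, and (7) is Horner's rule for $y^t-u^*=f(G)(u^0-u^*)$. As $G$ commutes with $H$, (8) proves (i).

For (ii), Rademacher's theorem shows that $\Pi$ is differentiable outside a null set $Z$. The point $z^*=c+Gu^*$ satisfies $c=z^*-G\Pi(z^*)$. A Lipschitz self-map of Euclidean space preserves null sets, so $z^*\notin Z$ for almost every $c$.

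The derivative $S$ of $\Pi$ at such a point is symmetric with $0\preceq S\preceq I$, because $\Pi$ is the 1-Lipschitz gradient of a convex function. The cycle map fixes $u^*$ and has derivative $f(SG)$ there. The eigenvalues of $SG$ are those of $S^{1/2}GS^{1/2}$, so they lie in $[-b,a]$. By (8), $f(SG)$ has spectral radius at most $\rho_t$.

Ostrowski's theorem [16, Section 10.1] now applies: a fixed point whose derivative has spectral radius $\rho<1$ attracts locally, with asymptotic factor at most $\rho$. ∎

*Remark 3.5: (The Method of [1])* Take (5) with the scalar $X=a$. For any fixed weights and any fixed number of inner iterates, an outer iterate of [1] multiplies the representatives' error by $I-\Lambda H$. Here $\Lambda$ is positive diagonal with trace at most one, because the outer weights sum to one. By the Rayleigh principle and the Cauchy–Schwarz inequality,
$$\lambda_{\min}(\Lambda H)\le\frac{\mathbf 1'H\mathbf 1}{\mathbf 1'\Lambda^{-1}\mathbf 1}\le\frac{q\mu}{q^2}.$$
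No such tuning gives a worst-case factor below $1-\mu/q$.

*Remark 3.6: (Realization in DMPC)* Problem (5) arises from the model (14), (17) of [1], with horizon two and zero previous input. For small $\eta>0$, the matrix $B=(H/2-\eta I)^{1/2}$ has equal diagonal blocks and equal off-diagonal blocks. Take $x[k+1]=Bu[k]$, $y=x$, $Q=I$, $P=0$, $R=\eta I$ and $r=B^{-1}Hu^*/2$. Up to a constant, the cost is
$$\tfrac12|u[0]-u^*|_H^2+\eta\|u[1]-u[0]\|^2.$$
This is (5) together with decoupled local variables.

## IV. Double Averaging Method

Proposition 3.4 gives no global guarantee under constraints. For that purpose, put $\theta=1/(1+\sqrt b)$ and $\beta=1-\theta$. Start from $h^0=y^0=u^0\in\mathcal U$. At each outer iterate, the neighborhoods compute $v^t\in\mathcal U$ as an exact or approximate value of $\mathcal B(y^t)$, and set
$$h^{t+1}=\beta h^t+\theta v^t,\qquad y^{t+1}=\beta y^t+\theta\beta h^{t+1}+\theta^2v^t.\tag{9}$$
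Write $\hat v^t=\mathcal B(y^t)$. With subscript $e$ for the variables of $\mathcal N_e$ and $-e$ for the others, the error left by the inner iterates is
$$\delta_t=\sum_{e=1}^q\big[J(v_e^t,y_{-e}^t)-J(\hat v_e^t,y_{-e}^t)\big].$$

*Proposition 4.1: (Feasibility and Global Convergence)* Assume (2) and let $C=11(1+b)^3/\mu$. All plans in (9) are feasible, and for $t\ge1$ the following hold.

(i) If all replies are exact, then $\Delta(h^t)\le C(1-\theta\mu)^{t-1}\Delta(u^0)$.

(ii) If $\delta_j\le\delta\,\Delta(y^j)$ for all $j$, where $\delta=\theta^3\mu^2/2048$, then $\Delta(h^t)\le C(1-\theta\mu/2)^{t-1}\Delta(u^0)$.

*Proof:* Both updates are convex combinations, which gives feasibility. For the rate, we combine the optimality conditions of two successive replies into a Lyapunov inequality. We then bound its initial value and absorb the inner errors.

*Step 1: Preliminaries.* Use Remark 2.3 and translate so that $u^*=0$. Then $\ell(u)=-c'u$ is nonnegative on $\mathcal U$, and $\Delta(u)=\frac12|u|_H^2+\ell(u)$. Define
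$$\xi^t=c+Gy^t-\hat v^t,\qquad d^t=v^t-\hat v^t,\qquad r_t=\langle\xi^t,\hat v^t\rangle,\qquad \sigma_t=2r_t+\|v^t\|^2.$$
By (3), $r_t\ge\langle\xi^t,u\rangle$ for all $u\in\mathcal U$. In particular $r_t\ge0$, so $\sigma_t\ge\|v^t\|^2$. Expanding the local costs gives $\delta_t=\frac12\|d^t\|^2-\langle\xi^t,d^t\rangle$, where $\langle\xi^t,d^t\rangle\le0$. Hence
$$\|d^t\|^2\le2\delta_t,\qquad r_t\le\langle\xi^t,v^t\rangle+\delta_t.\tag{10}$$

*Step 2: The Lyapunov inequality.* Fix $t\ge1$ and abbreviate $h=h^t$, $h_+=h^{t+1}$, $v=v^t$, $v_-=v^{t-1}$. Step 1 gives
$$r_t-\beta r_{t-1}\le\langle\xi^t-\beta\xi^{t-1},v\rangle+\delta_t,$$
and (9) gives
$$\xi^t-\beta\xi^{t-1}=\theta c+\theta G(\beta h+\theta v_-)-(v-\beta v_-)+d^t-\beta d^{t-1}.$$
Since $h_+=\beta h+\theta v$, we have the identities
$$\begin{aligned}
2\theta\langle c,v\rangle&=2\beta\ell(h)-2\ell(h_+),\\
2\theta\langle G(\beta h+\theta v_-),v\rangle&=|h_+|_G^2-\beta^2|h|_G^2+\theta^2|v_-|_G^2-\theta^2|v-v_-|_G^2,\\
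2\langle v-\beta v_-,v\rangle&=(1+\theta)\|v\|^2-\beta\|v_-\|^2+\beta\|v-v_-\|^2.
\end{aligned}$$
After substitution, the terms in $v-v_-$ have a nonpositive sum, because $\theta^2b=\beta^2\le\beta$. Also $|v_-|_G^2\le a\sigma_{t-1}$. With $\eta_t=2\delta_t+2\langle d^t-\beta d^{t-1},v\rangle$, we obtain
$$\sigma_t+\theta\|v\|^2+2\ell(h_+)-|h_+|_G^2\le(\beta+\theta^2a)\sigma_{t-1}+2\beta\ell(h)-\beta^2|h|_G^2+\eta_t.\tag{11}$$
Define
$$\begin{aligned}V_t&=(1-\theta\beta a)\sigma_{t-1}+2\ell(h^t)+(1-\theta a)\|h^t\|^2+|h^t|^2_{aI-G}\\&=(1-\theta\beta a)\sigma_{t-1}+2\Delta(h^t)+\beta a\|h^t\|^2.\end{aligned}$$
All terms are nonnegative. Add to (11) the convexity inequality $\|h_+\|^2\le\beta\|h\|^2+\theta\|v\|^2$, multiplied by $1+\beta a$. Using $\|v\|^2\le\sigma_t$, we find
$$V_{t+1}\le(\beta+\theta^2a)\sigma_{t-1}+2\beta\ell(h)+\beta\|h\|^2+\beta^2|h|^2_{aI-G}+\eta_t.$$
Now $\beta+\theta^2a=(1-\theta\beta a)-\theta\mu$ and $\beta\le(1-\theta\mu)(1-\theta a)$. A term-by-term comparison yields
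$$V_{t+1}\le(1-\theta\mu)V_t+\eta_t.\tag{12}$$

*Step 3: The initial value.* Let $\Delta_0=\Delta(u^0)$. In both cases $\delta_0\le\Delta_0$, and $\|u^0\|^2\le2\Delta_0/\mu$. By (10) and $\|G\|\le b$,
$$\sigma_0+2\ell(v^0)\le2\langle Gu^0+d^0,v^0\rangle-\|v^0\|^2+2\delta_0\le\|Gu^0+d^0\|^2+2\delta_0\le\frac{4b^2+6}{\mu}\Delta_0.$$
Convexity of $2\Delta(\cdot)+\|\cdot\|^2$ then gives
$$V_1\le\frac{4\Delta_0}{\mu}+(3+b)\big(\sigma_0+2\ell(v^0)\big)\le2C\Delta_0.$$
For exact replies $\eta_t=0$, so (12) and $2\Delta(h^t)\le V_t$ prove (i).

*Step 4: Inexact replies.* Put $E_t=2C\Delta_0(1-\theta\mu/2)^{t-1}$. We prove $V_t\le E_t$ by induction; Step 3 is the case $t=1$.

We have $\|v^t\|^2\le\frac43V_{t+1}$, $\theta\ell(v^t)\le\ell(h^{t+1})\le\frac12V_{t+1}$ and $\theta^2(1+b)\le1$. Convexity applied to (9) therefore gives
$$\Delta(y^{t+1})\le\beta\Delta(y^t)+\Big(\frac{\theta\beta}2+\frac23+\frac\theta2\Big)V_{t+1}\le\beta\Delta(y^t)+2V_{t+1}.$$
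Suppose $V_j\le E_j$ for $1\le j\le t$. Since $\beta/(1-\theta\mu/2)\le1-\theta/2$, the last display gives $\Delta(y^j)\le4E_j/\theta$ for $0\le j\le t$. As $E_{t-1}\le2E_t$, both $\delta_t$ and $\delta_{t-1}$ are at most $(\theta\mu)^2E_t/256$. By (10),
$$\eta_t\le\frac{\theta\mu}{128}E_t+\frac{7\theta\mu}{16}\sqrt{E_tV_{t+1}}.$$
Thus (12) implies $V_{t+1}\le(1-\theta\mu/2)\max\{E_t,V_{t+1}\}$, and hence $V_{t+1}\le E_{t+1}$. ∎

*Remark 4.2:* By (1), $2\gamma\le4\mu/\sqrt b$. So the exponent $\theta\mu$ in (i) is within the factor $4(1+b^{-1/2})$ of the bound in Proposition 3.3. The costs $J(h^t)$ need not decrease monotonically. However, every neighborhood knows $J$ and $h^0,\dots,h^t$. Returning the cheapest of these plans preserves the non-increasing cost of [1], with no extra communication.

## V. Minimum Communication Overhead

We now count inner communications too. As in [1], each sub-system computes only its own best responses and works in isolation between communications. Inner communications take place simultaneously in all neighborhoods. Each takes time $c_{\rm in}$, and each outer communication takes time $c_{\rm out}\ge c_{\rm in}$. The overhead is the total communication time. Let $D_0$ be the block diagonal part of $H$ with respect to individual sub-systems.

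*Proposition 5.1: (Overhead)* Let there be $q\ge2$ neighborhoods of $s\ge3$ sub-systems each, so that $n=qs$. Let $0<\mu\le1/2$ and $0<\varepsilon\le\mu/n$. Consider all problems, of any dimension, with $H\succeq\mu D$ and $D\succeq D_0/3$. Among feasible best-response methods, the least worst-case overhead $O^*$ needed to reach $\Delta(u)\le\varepsilon\Delta(0)$ satisfies
$$k_1\,\frac{c_{\rm out}\sqrt q+c_{\rm in}\sqrt n}{\mu}\ln\frac1\varepsilon\ \le\ O^*\ \le\ k_2\,\frac{c_{\rm out}\sqrt q+c_{\rm in}\sqrt n\,\ln(n/\mu)}{\mu}\ln\frac1\varepsilon,$$
where $k_1,k_2>0$ are absolute constants.

*Proof:* For the upper bound, use (9) at both levels. At the outer level take $b=(q-1)(1-\mu)$. Each neighborhood approximates its reply by running (9) from $y_e^t$, with its $s$ sub-systems as blocks and with parameters $2/3$ and $2(s-1)/3$ in place of $a$ and $b$. These inner replies are exact.

By Proposition 4.1(i), $O(\sqrt s\ln(n/\mu))$ inner iterates reduce each local gap by the factor $\delta/q$. Each initial local gap is at most $\Delta(y^t)$, because $(\hat v_e^t,y_{-e}^t)$ is feasible. Thus Proposition 4.1(ii) applies, and $O(\sqrt q\,\mu^{-1}\ln(1/\varepsilon))$ outer iterates suffice.

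For the lower bound we use two problems, each with $T$ sufficiently large. The first is (5) with $b=(q-1)(1-\mu)\ge q/4$, for which $D=D_0=I$. By Proposition 3.3 and $2\gamma\le4\mu/\sqrt b$, it requires at least $\sqrt q\ln(1/\varepsilon)/(8\mu)$ outer communications.

For the second, let $\alpha=2/(q+1)$ and $\tilde b=(s-1)/(2\alpha)\ge\max\{1,n/6\}$. Build $X$ and $w$ from Lemma 3.2 with parameters $1-\mu$ and $\tilde b$. In (5), use the $n\times n$ matrix with zero diagonal and off-diagonal entries
$$W_{ij}=\begin{cases}\alpha/(s-1),&i,j\text{ in the same neighborhood},\\ (1-\alpha)/(n-s),&\text{otherwise}.\end{cases}$$
Decompose $\mathbb R^n$ into constant vectors, vectors of sum zero that are constant on neighborhoods, and vectors of sum zero in each neighborhood. For a node $x$, the eigenvalues of $H$ on these three spaces are
$$1-x,\qquad 1-\alpha x/2,\qquad 1+\alpha x/(s-1).$$
The corresponding eigenvalues of $D$ are
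$$1-\alpha x,\qquad 1-\alpha x,\qquad 1+\alpha x/(s-1).$$
Since $-\tilde b\le x\le1-\mu$, $\alpha\le2/3$ and $\mu\le1/2$, we have $D\succeq I/3=D_0/3$ and $H\succeq\mu D$. The problem is therefore admissible.

Now regard every sub-system as a neighborhood and every communication as an outer one. This only gives the method more information. The matrix $W$ has all the properties used in the proof of Proposition 3.3. Hence at least $\sqrt{n/6}\,\ln(1/\varepsilon)/(4\mu)$ communications are needed, each taking time at least $c_{\rm in}$. The larger of the two overhead bounds is at least half their sum. ∎

## VI. Conclusion and Direction for Future Research

For quadratic costs with product constraints and $\mu\le1/2$, the order $q/\mu$ of the two-level method of [1] can be reduced to $\sqrt q/\mu$, while keeping its local problems and its feasibility. No feasible best-response method has a better worst-case order, and (1) is the exact exponent on unconstrained problems. A further gain in order requires a different local problem or replies to infeasible plans.

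Two questions remain open. The exact global exponent under constraints is known only within the factor in Remark 4.2. The optimal number of inner iterates is not determined when the neighborhoods are internally ill-conditioned.
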